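# Strong Convergence of the Unregularized Extragradient Method for Monotone Polynomial Variational Inequalities: A Characterization of the Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, Korpelevich's extragradient method converges weakly. Norm convergence is usually enforced by a vanishing regularization, which leads to a hierarchical variational inequality. We determine the closed convex sets $C$ on which polynomial problems need no such device. With a constant, sufficiently small step size, the method converges in norm for every solvable monotone polynomial variational inequality on $C$ if and only if each point of $C$ is a relative algebraic interior point or a point of weak-to-norm continuity. When this condition is violated, norm convergence already fails for an affine inverse strongly monotone mapping. Thus the $\ell_p$-ball in $\ell_2$ qualifies exactly for $1\le p\le 2$, and an infinite-dimensional half-space never does. On a closed affine subspace, the limit is the solution nearest to the starting point, so the minimum-norm solution is obtained without regularization.

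## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone. We write $\mathrm{VI}(C,A)$ for the set of points $w\in C$ satisfying

$$\langle Aw,u-w\rangle\ge 0,\quad \forall u\in C. \tag{1.1}$$

The extragradient method of Korpelevich [2] is the recursion

$$y_n=P_C[x_n-\lambda Ax_n],\qquad x_{n+1}=P_C[x_n-\lambda Ay_n]. \tag{1.2}$$

For solvable Lipschitz problems and small $\lambda$, it converges in $\mathbb R^d$, and it converges weakly in $H$ [3].

To obtain norm convergence in infinite dimensions, Yao and Liou [1] took an inverse strongly monotone $A$ and a contraction $f$, and introduced the implicit net

$$y_t=P_C[tf(x_t)+(1-t)(x_t-\lambda Ax_t)],\qquad x_t=P_C[y_t-\lambda Ay_t]. \tag{1.3}$$

As $t\to0^+$, this net converges in norm to the solution of the hierarchical variational inequality

$$z\in \mathrm{VI}(C,A),\qquad \langle (I-f)z,x-z\rangle\ge0,\quad\forall x\in \mathrm{VI}(C,A). \tag{1.4}$$

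The choice $f=0$ gives the minimum-norm solution. Vanishing regularization also underlies recent methods for hierarchical problems [4, 5]. We ask when it is actually needed for norm convergence.

Counterexamples to norm convergence of unregularized iterations and flows go back to Genel and Lindenstrauss [6] and Baillon [7]; see [8] for a recent family. Hundal's example [9] shows that gradient projection can fail for a linear mapping on one specially constructed cone [10].

In the other direction, norm convergence is known for even potentials [11], for odd mappings [12], and under relaxations of these symmetries [13–15]. It is also known for least-squares problems on the $\ell_1$-ball [16]. We know of no earlier necessary and sufficient condition on the feasible set.

Theorem 3.2 gives such a condition for constant step sizes. It is the same for affine mappings, for monotone polynomial mappings of any degree, and for a larger class that we call balanced. It applies to (1.2), to the projection method underlying (1.3), and to the proximal point method. We also give an explicit skew-symmetric counterexample on a half-space. Finally, we prove that the projection method admits no self-adjoint affine counterexample on any polyhedron.

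Two ideas are borrowed. Comparing a trajectory with its reflection and following the products $\langle x_n,x_{n+m}\rangle$ comes from the work on symmetry [11–15]. Moving a trajectory through infinitely many quarter circles comes from [7, 9]. The new points are that a scalar inequality along lines can replace symmetry, and that a linear mapping can produce the quarter circles near an arbitrary point violating our condition.

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. It is *polynomial* if $Ax=\sum_{i=0}^dB_i(x,\dots,x)$ with bounded $i$-linear mappings $B_i$. Polynomial mappings are Lipschitz on bounded sets. We require monotonicity only on $C$.

The variational characterization of the metric projection shows that $p=P_C[x-v]$ satisfies

$$\|p-u\|^2\le\|x-u\|^2-\|x-p\|^2-2\langle v,p-u\rangle,\quad\forall u\in C. \tag{2.1}$$

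A point $w\in C$ is a *core point* (a relative algebraic interior point) if for each $x\in C$ there is $\varepsilon>0$ with $w-\varepsilon(x-w)\in C$. It is a *point of continuity* if every sequence in $C$ converging weakly to $w$ converges in norm. Our condition on $C$ is the following.

**(P)** Every point of $C$ is a core point or a point of continuity.

We call a monotone mapping $A:C\to H$ *balanced at* $w\in C$ if for each $R>0$ there is $K>0$ such that

$$\langle Aw-A(w-\theta h),h\rangle\le K\langle A(w+h)-Aw,h\rangle \tag{2.2}$$

whenever $\|h\|\le R$, $0<\theta\le1$, and $w+h,\ w-\theta h\in C$. It is *balanced* if it is balanced at every point of $C$.

**Lemma 2.1** (Minty, Opial; see [17]). *(i) If $A:C\to H$ is continuous and monotone, then $w\in C$ solves (1.1) if and only if $\langle Au,u-w\rangle\ge0$ for all $u\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

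*(ii) Let $S\subset H$ be nonempty. If $\|x_n-w\|$ converges for each $w\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2.** *Every monotone polynomial mapping is balanced.*

*Proof.* The function $q(t)=\langle A(w+th)-Aw,h\rangle$ is a polynomial of degree at most $d$. By monotonicity, $0\le q(t)\le q(1)$ on $[0,1]$. All norms on the space of such polynomials are equivalent, so
$$-q(-\theta)\le\max_{[-1,1]}|q|\le K_d\max_{[0,1]}|q|=K_d\,q(1).\qquad\square$$

**Lemma 2.3.** *Let $0$ be a core point of $C$, and let $R>0$. There is $\theta\in(0,1]$ such that $-\theta x\in C$ for all $x\in C$ with $\|x\|\le R$.*

*Proof.* Otherwise there are $x_k\in C$ with $\|x_k\|\le R$ and $-4^{-k}x_k\notin C$. The point $x=\sum_{k\ge1}2^{-k}x_k$ lies in $C$, and so does each $x-2^{-k}x_k$. Choose $\varepsilon>0$ with $-\varepsilon x\in C$. By convexity,
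$$\frac{-\varepsilon x+\varepsilon(x-2^{-k}x_k)}{1+\varepsilon}=-\frac{\varepsilon2^{-k}}{1+\varepsilon}\,x_k\in C.$$
Since $0\in C$, this gives $-4^{-k}x_k\in C$ for large $k$, a contradiction. $\square$

We use the algorithms only through one inequality, familiar from complexity estimates such as those in [18]. Let $\lambda>0$ and $c\in(0,1]$. We call $\{x_n\}$ a *$(\lambda,c)$-sequence* for $(C,A)$ if there are $y_n\in C$ such that, for all $n\ge0$ and $u\in C$,

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-2\lambda\langle Au,y_n-u\rangle-cr_n, \tag{2.3}$$

where $r_n=\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2$.

**Lemma 2.4.** *Let $A$ be continuous and monotone, let $w\in\mathrm{VI}(C,A)$, and let $\{x_n\}$ be a $(\lambda,c)$-sequence. Put $\Delta_n=\|x_n-w\|^2-\|x_{n+1}-w\|^2$ and $u_n=(w+y_n)/2$. Then*

$$cr_n\le\Delta_n,\qquad \sum_n\Delta_n\le\|x_0-w\|^2,\qquad 0\le\langle Au_n,u_n-w\rangle\le\frac{\Delta_n}{2\lambda c}. \tag{2.4}$$

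*Moreover, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same solution.*

*Proof.* The first two estimates follow from (2.3) with $u=w$. Taking $u=u_n$ instead gives
$$2\lambda\langle Au_n,u_n-w\rangle\le\|x_n-u_n\|^2-\|x_{n+1}-u_n\|^2=\tfrac12\big(\Delta_n+\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2\big).$$
The right side is at most $\Delta_n/c$, and the left side is nonnegative by Lemma 2.1(i).

Since $\{x_n\}$ is bounded and $r_n\to0$, inequality (2.3) yields $\limsup_n\langle Au,y_n-u\rangle\le0$ for each $u\in C$. Weak convergence now follows from the two parts of Lemma 2.1. $\square$

The next lemma says that a $(\lambda,c)$-sequence follows a chain of slow approximate trajectories.

**Lemma 2.5.** *Let $0\in C$, and let $A:H\to H$ be bounded, linear and monotone. Suppose that $C$ contains arcs*
$$\xi_j(\varphi)=(\cos\varphi)a_j+(\sin\varphi)b_j,\qquad 0\le\varphi\le\pi/2,\quad j\ge1,$$
*where $\|a_j\|\le2$, $\|b_j\|=1$ and $b_j\rightharpoonup0$. Suppose that positive numbers $\omega_j,\varepsilon_j$ satisfy*

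$$\langle A\xi_j(\varphi)+\omega_j\xi_j'(\varphi),\,y-\xi_j(\varphi)\rangle\ge-\varepsilon_j\big[\omega_j(1+\|y\|)+\langle Ay,y\rangle\big] \tag{2.5}$$

*for all $y\in C$ and all $\varphi$, and that*

$$\sum_j\big(\varepsilon_j+\omega_j+\|a_{j+1}-b_j\|\big)<\infty. \tag{2.6}$$

*Then for every $\lambda>0$ and $c\in(0,1]$ there is $J$ such that no $(\lambda,c)$-sequence with $\|x_0-a_J\|\le1/4$ converges in norm.*

*Proof.* Below, $M$ denotes constants depending only on $\lambda$ and $c$. Since $0$ is a solution and $\|x_0\|\le3$, Lemma 2.4 gives

$$\|x_n\|\le3,\qquad\|y_n\|\le M,\qquad\sum_n\langle Ay_n,y_n\rangle\le M. \tag{2.7}$$

Put $N_j=\lfloor\pi/(2\lambda\omega_j)\rfloor$, $n_J=0$ and $n_{j+1}=n_j+N_j$. Fix $j\ge J$, and write $\zeta_i=\xi_j(i\lambda\omega_j)$ and $\delta_i=\zeta_{i+1}-\zeta_i$. Then
$$\|\delta_i\|\le M\omega_j,\qquad\|\delta_i-\lambda\omega_j\xi_j'(i\lambda\omega_j)\|\le M\omega_j^2.$$
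Let $n=n_j+i$ with $0\le i<N_j$. Using (2.3) with $u=\zeta_i$, and then (2.5), we obtain

$$\begin{aligned}
\|x_{n+1}-\zeta_{i+1}\|^2
&=\|x_{n+1}-\zeta_i\|^2-2\langle\delta_i,y_n-\zeta_i\rangle-2\langle\delta_i,x_{n+1}-y_n\rangle+\|\delta_i\|^2\\
&\le\|x_n-\zeta_i\|^2-2\langle\lambda A\zeta_i+\delta_i,y_n-\zeta_i\rangle+(1+1/c)\|\delta_i\|^2\\
&\le\|x_n-\zeta_i\|^2+M\big(\varepsilon_j\omega_j+\varepsilon_j\langle Ay_n,y_n\rangle+\omega_j^2\big).
\end{aligned}$$

Sum over $i$, and use (2.7), $N_j\omega_j\le M$ and $\|\zeta_{N_j}-b_j\|\le M\omega_j$. All points involved are bounded, so
$$\|x_{n_{j+1}}-a_{j+1}\|^2\le\|x_{n_j}-a_j\|^2+M\big(\varepsilon_j+\omega_j+\|a_{j+1}-b_j\|\big).$$
By (2.6), a sufficiently large $J$ ensures that $N_j\ge1$ and $\|x_{n_j}-a_j\|\le1/3$ for all $j\ge J$.

Suppose that $x_n\to x$ in norm. Since $a_j\rightharpoonup0$, we get $\|x\|\le1/3$. Since $\|a_j\|\to1$, we also get $\|x\|\ge2/3$, a contradiction. $\square$

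## 3. Main Results

We first specify the methods and then characterize the sets on which they converge in norm.

**Algorithm 1.** Let $A:C\to H$ be continuous and monotone, let $w\in\mathrm{VI}(C,A)$, and let $x_0\in C$. Use one of the following recursions with a constant $\lambda>0$.

(a) The extragradient method (1.2), where $\lambda L<1$ and $L$ is a Lipschitz constant of $A$ on $\{x\in C:\|x-w\|\le2\|x_0-w\|\}$.

(b) The projection method $x_{n+1}=P_C[x_n-\lambda Ax_n]$, where $A$ is $\alpha$-inverse strongly monotone and $\lambda<2\alpha$.

(c) The proximal point method $x_{n+1}=P_C[x_n-\lambda Ax_{n+1}]$.

Each step of (c) is a continuous strongly monotone variational inequality, so it has a unique solution. At $t=0$, the mapping that defines (1.3) consists of two steps of (b).

**Remark 3.1.** All three recursions generate $(\lambda,c)$-sequences.

For (a), suppose inductively that $\|x_n-w\|\le\|x_0-w\|$. Since $w=P_C[w-\lambda Aw]$, we have $\|y_n-w\|\le2\|x_0-w\|$. Apply (2.1) to $x_{n+1}$, and also to $y_n$ with test point $x_{n+1}$. Adding gives
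$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-r_n-2\lambda\langle Ay_n,y_n-u\rangle+2\lambda\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle.$$
The last term is at most $\lambda Lr_n$. By monotonicity, (2.3) holds with $c=1-\lambda L$. Taking $u=w$ continues the induction.

For (b) and (c), take $y_n=x_{n+1}$ and use (2.1). In (b),
$$\langle Ax_n-Au,x_{n+1}-u\rangle\ge\alpha\|Ax_n-Au\|^2-\|Ax_n-Au\|\sqrt{r_n}\ge-\frac{r_n}{4\alpha},$$
so $c=1-\lambda/(2\alpha)$ works. In (c), monotonicity gives $c=1$.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space.*

*(i) Suppose that $C$ satisfies* (P). *Let $A:C\to H$ be continuous, monotone and balanced, with $\mathrm{VI}(C,A)\ne\emptyset$. Then every $(\lambda,c)$-sequence converges in norm to a solution.*

*(ii) Suppose that $w\in C$ is neither a core point nor a point of continuity. Then there is an affine inverse strongly monotone mapping $A:H\to H$ with $\mathrm{VI}(C,A)=\{w\}$ and the following property. For every $\lambda>0$ and $c\in(0,1]$, there is an open ball centered in $C$ such that no $(\lambda,c)$-sequence starting in that ball converges in norm.*

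*Consequently, each recursion of Algorithm 1 converges in norm for all the polynomial mappings, starting points and step sizes admitted there if and only if $C$ satisfies* (P). *The same holds with "affine" or "balanced" in place of "polynomial".*

*Proof of (i).* Let $w$ be the weak limit given by Lemma 2.4. If $w$ is a point of continuity, then $y_n\to w$ in norm, and hence $x_n\to w$.

Assume therefore that $w$ is a core point, and translate so that $w=0$. Every direction from $0$ into $C$ can be reversed, so (1.1) gives $\langle A0,x\rangle=0$ for all $x\in C$. In this proof, $M$ denotes constants independent of the indices.

The points $u_n=y_n/2$ are bounded. By Lemma 2.3, there is $\theta\in(0,1]$ such that
$$v_n:=-\theta u_n=-sy_n\in C,\qquad s=\theta/2.$$
From (2.2) with $h=u_n$ and from (2.4),

$$D_n:=\langle Av_n,v_n\rangle\le\theta K\langle Au_n,u_n\rangle\le M\Delta_n. \tag{3.1}$$

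Inequality (2.3) at step $i$, with $u=v_j$, gives

$$2s\langle x_{i+1}-x_i,y_j\rangle\le\Delta_i-2\lambda\langle Av_j,y_i\rangle+2\lambda D_j. \tag{3.2}$$

Monotonicity between the reflected points $v_i$ and $v_j$ gives

$$-\langle Av_j,y_i\rangle-\langle Av_i,y_j\rangle\le(D_i+D_j)/s. \tag{3.3}$$

Add (3.2) to its counterpart with $i$ and $j$ interchanged. By (3.1) and (3.3),

$$\langle x_{i+1}-x_i,y_j\rangle+\langle x_{j+1}-x_j,y_i\rangle\le M(\Delta_i+\Delta_j). \tag{3.4}$$

The left side differs from $\langle x_{i+1},x_{j+1}\rangle-\langle x_i,x_j\rangle$ by
$$\langle x_{i+1}-x_i,x_{j+1}-y_j\rangle+\langle x_{j+1}-x_j,x_i-y_i\rangle,$$
whose absolute value is at most $2\sqrt{2r_ir_j}$. Hence, by (2.4),

$$\langle x_{i+1},x_{j+1}\rangle-\langle x_i,x_j\rangle\le M(\Delta_i+\Delta_j). \tag{3.5}$$

Put $\ell=\lim_i\|x_i\|$ and $T_n=\sum_{i\ge n}\Delta_i=\|x_n\|^2-\ell^2$. Fix $m\ge n$. Since $x_{i+1}-x_i\to0$, we have $\langle x_{n+l},x_{m+l}\rangle\to\ell^2$ as $l\to\infty$. Summing (3.5) over $(i,j)=(n+l,m+l)$, $l\ge0$, therefore gives $\ell^2-\langle x_n,x_m\rangle\le2MT_n$. Consequently,

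$$\|x_n-x_m\|^2=T_n+T_m+2\big(\ell^2-\langle x_n,x_m\rangle\big)\le(2+4M)T_n. \tag{3.6}$$

As $T_n\to0$, the sequence is Cauchy. This proves (i).

*Proof of (ii).* Translate so that $w=0$, and let $\Gamma=\bigcup_{t>0}tC$, which is a convex cone. Since $0$ is not a core point, there is a unit vector $z_1\in\Gamma$ with $-z_1\notin\Gamma$. Since $0$ is not a point of continuity, $C$ contains a fixed positive multiple of a weakly null sequence of unit vectors.

The mapping $A$ will be linear, so (2.3) is preserved when $C$ and the sequences are dilated together. We may thus assume that $C$ contains $3z_1$ and three times each of these unit vectors.

*Step 1: choice of directions.* Put $\kappa_k=2^{-k}$. We select $z_2,z_3,\dots$ as a subsequence of the weakly null sequence, and write

$$e_k=z_{2k-1},\qquad q_k=z_{2k},\qquad p_1=e_1,\qquad p_{k+1}=e_{k+1}+\kappa_kp_k. \tag{3.7}$$

Suppose that $z_1,\dots,z_{2k-1}$ have been chosen. Then $p_k$ is a combination of $e_1,\dots,e_k$ with positive coefficients whose sum is at most $2$. We have $-p_k\notin\Gamma$, since otherwise adding the terms in $e_2,\dots,e_k$ would give $-e_1\in\Gamma$.

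Strictly separate $-\kappa_k^2p_k$ from $C$. Since $0\in C$, the separating functional can be normalized to give $\nu_k\in H$ with

$$\langle\nu_k,p_k\rangle=1,\qquad\langle\nu_k,y\rangle\ge-\kappa_k^2,\quad\forall y\in C. \tag{3.8}$$

Each new $z_j$ is required to satisfy

$$|\langle z_i,z_j\rangle|\le16^{-j}\quad(i<j),\qquad|\langle\nu_k,z_j\rangle|\le2^{-j}\kappa_k^2\quad(2k\le j). \tag{3.9}$$

These are finitely many conditions involving vectors already chosen, so weak convergence allows us to meet them.

Let $V$ be the closed span of the $z_j$, and let $P$ be the orthogonal projection onto $V^\perp$. The Gram matrix of the $z_j$ is $I+E$, where $|E_{ij}|\le4^{-i-j}$ and hence $\|E\|\le1/15$. Thus $Ut=\sum_jt_jz_j$ is an isomorphism from $\ell_2$ onto $V$, and $\|U(I+E)^{-1}\|^2\le15/14$.

Let $z_j^*$ be the $j$th column of $U(I+E)^{-1}$. Then $z_j-z_j^*$ is the $j$th column of $U(I+E)^{-1}E$, and

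$$\langle z_i^*,z_j\rangle=\delta_{ij},\qquad\|z_j^*-z_j\|\le4^{-j},\qquad y=Py+\sum_j\langle z_j^*,y\rangle z_j\quad(y\in H). \tag{3.10}$$

Write $e_k^*=z_{2k-1}^*$, $q_k^*=z_{2k}^*$ and $g_k=e_k^*-\kappa_ke_{k+1}^*$. By (3.7),

$$\langle g_k,p_l\rangle=\langle q_k^*,q_l\rangle=\delta_{kl},\qquad\langle g_k,q_l\rangle=\langle q_k^*,p_l\rangle=0. \tag{3.11}$$

*Step 2: the mapping.* Starting with $\eta_0=1$, define recursively

$$\Lambda_k=\|\nu_k\|\Big(1+3\sum_{j=1}^{k-1}\eta_j^{-1}\Big),\qquad\eta_k=\kappa_k^3\min\{\eta_{k-1},\Lambda_k^{-2}\}. \tag{3.12}$$

Set

$$Ax=Px+\sum_{k\ge1}\eta_k\big[\langle q_k^*,x\rangle g_k-\langle g_k,x\rangle q_k^*\big]+\sum_{k\ge1}\eta_k^2\big[\langle g_k,x\rangle g_k+\langle q_k^*,x\rangle q_k^*\big]. \tag{3.13}$$

Both series converge in operator norm, and

$$\langle Ax,x\rangle=\|Px\|^2+\sum_k\eta_k^2\big(\langle g_k,x\rangle^2+\langle q_k^*,x\rangle^2\big). \tag{3.14}$$

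Write $Ax=Px+\sum_k(s_kg_k+t_kq_k^*)$. Then $s_k^2+t_k^2\le2\eta_k^2(\langle g_k,x\rangle^2+\langle q_k^*,x\rangle^2)$. The bound on $U(I+E)^{-1}$ and $\kappa_k\le1/2$ give
$$\|Ax\|^2\le\|Px\|^2+\frac{15}{14}\cdot\frac94\sum_k(s_k^2+t_k^2)\le5\langle Ax,x\rangle.$$
So $A$ is $(1/5)$-inverse strongly monotone.

Clearly $0\in\mathrm{VI}(C,A)$. Any solution $x$ satisfies $\langle Ax,x\rangle\le0$. By (3.14), it has $Px=0$, $\langle q_k^*,x\rangle=0$ and $\langle e_k^*,x\rangle=\kappa_k\langle e_{k+1}^*,x\rangle$ for all $k$. The coordinates $\langle e_k^*,x\rangle$ are bounded, so they vanish. Hence $\mathrm{VI}(C,A)=\{0\}$.

*Step 3: a one-sided estimate.* We claim that

$$\langle e_k^*,y\rangle\ge-\kappa_k^2(1+\|y\|)-\Lambda_k\sqrt{\langle Ay,y\rangle},\quad\forall y\in C. \tag{3.15}$$

In the expansion (3.10), substitute $e_1=p_1$ and $e_j=p_j-\kappa_{j-1}p_{j-1}$ for $2\le j\le k$. This gives $y=\langle e_k^*,y\rangle p_k+y'+y''$, where
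$$y'=Py+\sum_{j<k}\big(\langle g_j,y\rangle p_j+\langle q_j^*,y\rangle q_j\big),\qquad y''=\sum_{j\ge2k}\langle z_j^*,y\rangle z_j.$$
By (3.12) and (3.14), $|\langle\nu_k,y'\rangle|\le\Lambda_k\sqrt{\langle Ay,y\rangle}$. By (3.9) and $\|z_j^*\|\le2$, we have $|\langle\nu_k,y''\rangle|\le\kappa_k^2\|y\|$. Now (3.8) yields (3.15).

*Step 4: the arcs.* Let $O(\kappa_k)$ denote a vector whose norm is at most an absolute constant times $\kappa_k$. The vectors $p_k$, $e_k^*$ and $g_k$ all equal $e_k+O(\kappa_k)$, and $q_k^*=q_k+O(\kappa_k)$. By (3.11),

$$Ap_k=-\eta_kq_k^*+\eta_k^2g_k,\qquad Aq_k=\eta_kg_k+\eta_k^2q_k^*. \tag{3.16}$$

For each $k$ we use two arcs. Their points are nonnegative combinations of the $z_j$ with coefficient sum at most $3$, so both arcs lie in $C$.

The first is $\xi=(\cos\varphi)p_k+(\sin\varphi)q_k$, with $\omega=\eta_k$. By (3.16),
$$A\xi+\omega\xi'=\omega\,O(\kappa_k).$$
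Thus (2.5) holds with $\varepsilon$ an absolute multiple of $\kappa_k$.

The second is $\xi=(\cos\varphi)q_k+(\sin\varphi)e_{k+1}$, with $\omega=\kappa_k\eta_k$. By (3.12), both $\eta_k^2$ and $\eta_{k+1}$ are at most $\kappa_k\omega$. Hence (3.16) gives
$$Aq_k=\eta_ke_k^*-\omega e_{k+1}+\omega\,O(\kappa_k),$$
$$Ae_{k+1}=Ap_{k+1}-\kappa_kAp_k=\omega q_k+\omega\,O(\kappa_k).$$
It follows that

$$A\xi+\omega\xi'=\eta_k(\cos\varphi)e_k^*+\omega\,O(\kappa_k). \tag{3.17}$$

On this arc, $\langle e_k^*,\xi\rangle=0$. Also $\eta_k\Lambda_k\le\kappa_k\sqrt\omega$ by (3.12). Therefore (3.15) gives, for $y\in C$,
$$\eta_k\langle e_k^*,y-\xi\rangle\ge-\kappa_k\omega(1+\|y\|)-\kappa_k\sqrt{\omega\langle Ay,y\rangle}\ge-2\kappa_k\big[\omega(1+\|y\|)+\langle Ay,y\rangle\big].$$
Since $0\le\cos\varphi\le1$, condition (2.5) again holds with $\varepsilon$ an absolute multiple of $\kappa_k$.

List the arcs in the order $p_1\to q_1$, $q_1\to e_2$, $p_2\to q_2$, $q_2\to e_3,\dots$. Their terminal points are weakly null unit vectors. The gap between consecutive arcs is either $0$ or $\|p_{k+1}-e_{k+1}\|\le2\kappa_k$, so (2.6) holds. Lemma 2.5 proves (ii).

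The final assertion follows from (i), (ii), Lemma 2.2 and Remark 3.1. $\square$

On affine sets the limit can be identified.

**Corollary 3.3.** *Let $C$ be a closed affine subspace, and let $A$ be a monotone polynomial mapping with $S=\mathrm{VI}(C,A)\ne\emptyset$. Then Algorithm 1 converges in norm to $P_Sx_0$, the solution of (1.4) for the constant mapping $f\equiv x_0$. If $x_0=P_C0$, the limit is the minimum-norm solution.*

*Proof.* Every point of $C$ is a core point, so $x_n\to z\in S$ in norm.

A point $x\in C$ belongs to $S$ exactly when $Ax\perp C-C$. If this polynomial condition holds on a nondegenerate segment, it holds on the line through that segment. Since $S$ is convex, it is therefore affine.

The function $u\mapsto\|z-u\|^2-\|x_0-u\|^2$ is affine, and it is nonpositive on $S$ by (2.4). Hence it is constant on $S$. This means that $z-x_0\perp S-S$, that is, $z=P_Sx_0$. Finally, $P_SP_C0=P_S0$. $\square$

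**Example 3.4.** Condition (P) holds for boundedly compact convex sets, closed affine subspaces and closed balls.

It also holds for $C_p=\{x\in\ell_2:\|x\|_p\le1\}$ when $1\le p\le2$. Points with $\|w\|_p<1$ are core points. If $\|w\|_p=1$, coordinatewise convergence to $w$ within $C_p$ forces convergence in $\ell_p$, and hence in $\ell_2$.

For $2<p\le\infty$, condition (P) fails at the first basis vector $e_1$. This is not a core point, and for suitable $t_n\to1$ the vectors $t_ne_1+n^{-1/2}(e_2+\dots+e_{n+1})$ lie in $C_p$ and converge to $e_1$ only weakly.

Condition (P) also fails at the boundary of any half-space in infinite dimensions. For $\psi\in L^2(0,1)$, it fails for the obstacle set $\{u\in L^2(0,1):u\ge\psi\}$ at $\psi$, as the sequence $\psi+\sqrt n\,\mathbf 1_{(0,1/n)}$ shows.

**Example 3.5.** On a half-space there is an explicit counterexample. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, let $C=\{x:\langle x,e_0\rangle\ge0\}$, and put $\eta_k=2^{-k^2}$. Define a compact skew-symmetric mapping by
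$$Ae_0=-\eta_1e_1,\qquad Ae_k=\eta_ke_{k-1}-\eta_{k+1}e_{k+1}\quad(k\ge1).$$
Put $v_0=e_0$, $v_1=e_1$ and $v_k=e_k+(\eta_k/\eta_{k-1})v_{k-2}$. By induction, $\|v_k\|\le2$, $\|v_k-e_k\|\le4^{1-k}$, and
$$Av_k=-\eta_{k+1}e_{k+1}+\mu_ke_0,$$
where $\mu_k=0$ for even $k$ and $\mu_k>0$ for odd $k$.

The arc $\xi_k=(\cos\varphi)v_k+(\sin\varphi)e_{k+1}$ lies in $C$ and satisfies
$$A\xi_k+\eta_{k+1}\xi_k'=\mu_k(\cos\varphi)e_0+(\sin\varphi)\big[\eta_{k+1}(e_k-v_k)-\eta_{k+2}e_{k+2}\big].$$
For odd $k$ we have $\langle e_0,\xi_k\rangle=0$, so the first term contributes nonnegatively to (2.5). Lemma 2.5 applies with $\omega_k=\eta_{k+1}$ and $\varepsilon_k$ a constant multiple of $4^{-k}$. Thus, for every $0<\lambda<1/\|A\|$, the method (1.2) fails to converge in norm from some starting point in $C$.

Our last result shows that, on a polyhedron, the linear part of the mapping in Theorem 3.2(ii) cannot be self-adjoint.

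**Theorem 3.6.** *Let $C$ be a finite intersection of closed half-spaces. Let $Ax=Qx-b$, where $Q$ is bounded, self-adjoint and positive semidefinite, and suppose that $\mathrm{VI}(C,A)\ne\emptyset$. If $\lambda>0$ and $\lambda\|Q\|<2$, then the projection method converges in norm to a solution from every $x_0\in C$.*

*Proof.* Fix a solution $w$, and put $\sigma=1-\lambda\|Q\|/2$ and $d_n=x_{n+1}-x_n$. Define
$$\beta_n=\|Q^{1/2}(x_n-w)\|,\qquad\gamma_n=\|Q^{1/2}d_n\|,$$
$$F_n=\langle Aw,x_n-w\rangle+\tfrac12\beta_n^2,\qquad s_n=-\langle Ax_n,d_n\rangle.$$
Remark 3.1 applies, and in (2.4) we have $\langle Au_n,u_n-w\rangle=F_{n+1}/2$. Hence $\sum F_n<\infty$ and $\sum\beta_n^2<\infty$.

The projection inequality gives $\|d_n\|^2\le\lambda s_n$, so
$$F_n-F_{n+1}=s_n-\tfrac12\gamma_n^2\ge\sigma s_n.$$
Summation by parts yields $\sum ns_n<\infty$ and $\sum n\|d_n\|^2<\infty$. Since $P_C$ is nonexpansive,
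$$\|d_{n+1}\|^2\le\|(I-\lambda Q)d_n\|^2\le\|d_n\|^2-2\lambda\sigma\gamma_n^2.$$
A second summation by parts gives $\sum n^2\gamma_n^2<\infty$.

Partition the indices $n$ into finitely many classes according to the set of constraints active at $x_{n+1}$. Let $j<k$ lie in the same class. The vector $d_j+\lambda Ax_j$ is a nonnegative combination of the inward normals of these constraints. They are active at $x_{k+1}$ and satisfied at $x_k$, so $\langle d_j+\lambda Ax_j,d_k\rangle\le0$. Therefore

$$\langle d_j,d_k\rangle\le\lambda s_k+\lambda\langle Q(x_k-x_j),d_k\rangle\le\lambda\big[s_k+(\beta_j+\beta_k)\gamma_k\big]. \tag{3.18}$$

The sum of the bracket over all pairs $0\le j<k$ is
$$\sum_kks_k+\sum_k(k\gamma_k)\Big(\beta_k+\frac1k\sum_{j<k}\beta_j\Big).$$
This is finite by the Cauchy–Schwarz inequality and Hardy's inequality $\sum_k(k^{-1}\sum_{j<k}\beta_j)^2\le4\sum_j\beta_j^2$.

Expanding squared norms and using $\sum\|d_k\|^2<\infty$, we see that the series $\sum d_k$, restricted to any one class, satisfies the Cauchy criterion. There are finitely many classes, so $\{x_n\}$ converges in norm. Its limit is a solution by Lemma 2.4. $\square$

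**Remark 3.7.** (1) The derivation of (3.6) uses only that $w$ is a solution, a core point, and a point at which $A$ is balanced. One such solution therefore guarantees norm convergence on an arbitrary $C$.

(2) Balanced mappings need not be polynomial or odd. Suppose that the functions $q(t)=\langle A(w+th)-Aw,h\rangle$ satisfy $|q''|\le\beta\|h\|q'$. Then Gronwall's inequality gives (2.2) with $K=e^{2\beta R}$. Gradients of logistic losses with bounded features have this property [19]. Finite sums of balanced mappings are again balanced.

(3) When (P) fails, the net (1.3) still converges in norm by [1]. Theorem 3.2(ii) shows that simply iterating its unregularized step cannot replace it, even for affine mappings in the class considered there.

(4) All our results concern constant step sizes. Theorem 3.6 shows that, for the projection method, self-adjoint affine problems allow a strictly larger family of sets than (P). We do not characterize that family here.
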